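# A sharp ceiling on enhanced-by-coincidence information transmission for slow correlations and a subthreshold readout

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise correlations that reduce the stimulus information in a neural population can increase the signal-to-noise ratio (SNR) of a leaky integrate-and-fire neuron that reads the population out. Ibáñez-Berganza, Bondanelli and Panzeri explained this effect with a quenched-noise approximation, expanded for weak fluctuations. Here we determine how large the effect can be at any fluctuation amplitude. We work in their diffusion model, with two fixed subthreshold mean inputs, in the limit where the correlation time $\tau_c$ and the counting window grow in a fixed ratio. We prove that the squared SNR is asymptotically at most the larger of its uncorrelated value and an explicit ceiling. For windows of many correlation times, the ceiling tends to $1/(\tau_c\ln2)$ per unit time. It is approached when synapses are weak and the stronger input is close to threshold. For weak synapses and long windows, the optimal necessary condition for enhancement is therefore $2\ln2\,\tau_cr_{\rm w}<1$, where $r_{\rm w}$ is the uncorrelated firing rate. The perturbative condition, which requires $2\tau_cr_{\rm w}<1$, fails at finite amplitude. We also obtain the exact exponential order of the gain for weak synapses and exponentially long correlation times. In an explicit range of timescales, increasing the correlations first helps the readout, then harms it, and then helps it far more than before.

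## I. Introduction

Cortical neurons share part of their trial-to-trial variability, and this shared variability often limits the information that a population carries about a stimulus [1,2]. Yet correlations can be stronger in trials that end in a correct choice [3]. A proposed explanation is that correlated inputs drive a downstream neuron more effectively, so that a larger part of the encoded information is read out.

Ibáñez-Berganza, Bondanelli and Panzeri [4] analyzed this explanation in a Neural Encoding-Readout Model (NERM), in which a correlated population drives a leaky integrate-and-fire (LIF) neuron. When the correlation time $\tau_c$ is much longer than the membrane time constant $\tau_m$, they treat the shared fluctuation as frozen and average the white-noise response over it. Expanding for small amplitude, they obtain an upper bound on the mean input for which the readout SNR can increase. They also conclude that the amplitude must be neither too small nor too large. Their approximation extends the rate formula of Ref. [5] and is related to the adiabatic theories of Refs. [6,7].

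This analysis leaves open how much the readout can gain when the amplitude is unrestricted. Other work addresses neighboring questions. The effect is a form of stochastic resonance [8], for which there are general existence theorems in memoryless threshold units [9]. Linear response theory bounds the output SNR by the input SNR [10], but it assumes a weak signal. The clock uncertainty relation [11] sharply bounds the precision of counting observables of a Markov jump process by its mean residual time. Here, however, the state includes a rapidly diffusing voltage, and we seek a bound in terms of the slow timescale alone. To our knowledge, no sharp bound valid at all amplitudes is known for the NERM.

We prove such a bound for subthreshold inputs and slow correlations, and we construct examples that approach it. The proofs concern the stochastic differential equation itself, including its reset. They assume neither frozen noise nor Poisson firing.

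Section II defines the model. Section III states and interprets the ceiling. Section IV derives its consequences for the conditions of enhancement, and Sec. V discusses its scope. The Appendices contain the proofs.

## II. Definition of the model

We use the NERM in the diffusion approximation, which is the working model of Ref. [4]. Time is measured in units of $\tau_m$, the threshold is $1$, and the reset potential is $0$. The voltage $V$ and the spike count $n$ obey

$$
dV=(\nu(t)-V)\,dt+\sigma\,dW-dn,\qquad \nu(t)=\mu+\sqrt v\,Y(t/T),\qquad \sigma^2=w\mu . \tag{1}
$$

A trial starts at $V(0)=0$ and lasts a time $T$. The count increases by one whenever $V$ reaches $1$. Here $W$ is a Wiener process, $w\in(0,1]$ is the synaptic weight, and $v\ge0$ is the stationary variance of the colored current, which grows with the noise correlations of the encoding population. The stimulus selects $\mu=\mu_\pm$. Throughout, both means are **subthreshold**:

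$$0<\mu_-<\mu_+<1 .$$

**The shared fluctuation.** The process $Y$ is centered and Gaussian on $[0,1]$, and independent of $W$. It has continuous paths, unit variance, and a nonnegative correlation function $c(s,s')$. Define

$$
\bar c=\int_0^1\!\!\int_0^1c(s,s')\,ds\,ds',\qquad
\kappa=\frac2\pi\int_0^1\!\!\int_0^1\arcsin c(s,s')\,ds\,ds' . \tag{2}
$$

Then $0<\kappa\le\bar c\le1$. The integrated input has mean $\mu T$ and variance $\sigma^2T+v\bar cT^2$, so increasing $v$ always lowers the encoding SNR.

The Ornstein-Uhlenbeck input of Ref. [4] corresponds to $c(s,s')=e^{-k|s-s'|}$, with $k=T/\tau_c$. In that case

$$
k\kappa=\frac4\pi\int_0^k\Big(1-\frac xk\Big)\arcsin(e^{-x})\,dx,\qquad
2\ln2-\frac2k\le k\kappa<2\ln2 . \tag{3}
$$

The inequalities follow from $\int_0^\infty\arcsin(e^{-x})\,dx=\frac\pi2\ln2$ and $\arcsin y\le\pi y/2$. Letting $T\to\infty$ with the law of $Y$ fixed is the limit $\tau_c\gg\tau_m$, with any fixed number $k$ of correlation times in the window.

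**The readout SNR.** Let $m_\pm$ and $D_\pm$ be the mean and variance of $n(T)$ for the two stimuli. The squared SNR of Ref. [4] is

$$
S(v)=\frac{2(m_+-m_-)^2}{D_++D_-}, \tag{4}
$$

and its value per unit time is $S(v)/T$. The uncorrelated reference is the white-noise value $S(0)$.

**The activation function.** For a constant drive $\nu$ and a given $\sigma$, the stationary rate $r(\nu)$ is given by Siegert's formula [12], which we write as

$$
\frac1{r(\nu)}=\int_0^1\chi_\nu(x)\,dx,\qquad
\chi_\nu(x)=\int_0^\infty e^{(x-\nu)z-\sigma^2z^2/4}\,dz . \tag{5}
$$

We denote by $r_{\rm w}^\pm$ its values at $\nu=\mu_\pm$, $\sigma^2=w\mu_\pm$, and we set $\rho_\pm=Tr_{\rm w}^\pm$.

## III. Analytical results on the largest readout SNR

### A. The ceiling

**Theorem 1.** *Fix $0<\mu_-<\mu_+<1$ and the law of $Y$. For every $\varepsilon>0$ there is a $T_0$ such that, for all $T\ge T_0$, all $w\in(0,1]$ and all $v\ge0$,*

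$$
S(v)\le(1+\varepsilon)\max\Big\{S(0),\ \frac2\kappa\Big\}. \tag{6}
$$

The weight and the amplitude may thus be tuned to $T$ in any way. Up to the factor $1+\varepsilon$, a readout that starts below $2/\kappa$ cannot be lifted above it, and a readout that starts above it cannot be improved.

For Ornstein-Uhlenbeck input, the ceiling per unit time is $2/(k\kappa\tau_c)$. By Eq. (3),

$$
\frac{2}{k\kappa\,\tau_c}=\frac{1+O(1/k)}{\tau_c\ln2}. \tag{7}
$$

In long windows, the ceiling is $1/\ln2\simeq1.44$ units of squared SNR per correlation time.

### B. A readout that approaches the ceiling

**Theorem 2.** *Fix the law of $Y$, and let $T\to\infty$ and $w\to0$ at any relative speed.*

*(i) For every fixed subthreshold pair $\mu_\pm$, $\;S(0)=2\rho_++o(1+\rho_+)$.*

*(ii) For every $\mu_-\in(0,1)$ and $\varepsilon>0$, there are fixed values $\mu_+\in(\mu_-,1)$ and $v>0$ for which $S(v)$ converges to a limit larger than $2/\kappa-\varepsilon$.*

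The rate $r_{\rm w}^+$ decreases continuously to zero with $w$. We can therefore choose $w=w(T)$ so that $\rho_+$ has any prescribed limit. Taking $\rho_+\to0$ gives $S(0)\to0$, while $S(v)$ stays near $2/\kappa$. No smaller constant can replace $2/\kappa$ in Eq. (6) for all subthreshold pairs.

### C. Intuitive interpretation

Suppose that correlations raise the firing rate by a large factor. Then almost all spikes occur while $Y>0$, because at other times the neuron is driven less than in the uncorrelated case. The spike count inherits the randomness of the time that $Y$ spends above zero.

A monotone response has the least relative variability when it fires at the same rate throughout that time. The count is then proportional to the occupation fraction $\int_0^1\mathbf 1\{Y(s)>0\}\,ds$, which has mean $1/2$ and variance $\kappa/4$. If the weaker stimulus elicits no spikes, Eq. (4) gives $2/\kappa$.

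An LIF neuron can imitate this step response. Its noiseless rate just above threshold is close to $1/\ln[1/(\nu-1)]$, which changes little when the excess drive $\nu-1$ is multiplied by a constant.

## IV. The conditions for SNR enhancement

### A. The condition on the firing rate

Theorems 1 and 2 give the following criterion directly.

**Corollary.** *Fix the law of $Y$, and let $T\to\infty$ and $w\to0$ with $\rho_+\to\rho_0\in(0,\infty]$.*

*If $\kappa\rho_0\ge1$, then $\sup_vS(v)/S(0)\to1$ for every fixed subthreshold pair.*

*If $\kappa\rho_0<1$, there are subthreshold pairs and amplitudes for which the limit of $S(v)/S(0)$ is arbitrarily close to $1/(\kappa\rho_0)>1$.*

For Ornstein-Uhlenbeck input, the condition reads $k\kappa\,\tau_cr_{\rm w}^+<1$. For large $k$ it becomes

$$
2\ln2\;\tau_c\,r_{\rm w}^+<1 . \tag{8}
$$

Reference [4] proposes the necessary condition $\mu_+<\hat\mu$, where $\hat\mu$ solves $g_1'+g_1^2=2\tau_cr_{\rm w}g_1^2$ and $g_1=r'/r$. It is derived there at first order in $v$, and reported to hold in all the cases examined.

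By Eq. (5), $1/r$ is a Laplace transform in $\nu$ and hence log-convex, so $g_1'\le0$. The condition $\mu_+<\hat\mu$ therefore implies $2\tau_cr_{\rm w}^+<1$. The Corollary and Eq. (3), however, give enhancement for every $k$ and every limiting value

$$
\tfrac12<\tau_cr_{\rm w}^+<\frac1{2\ln2}\simeq0.721 .
$$

The first-order condition is thus not necessary at finite amplitude. The Corollary gives its optimal replacement for weak synapses.

### B. The dependence on the correlation amplitude

We next ask whether the SNR grows steadily from $S(0)$ toward its largest values. Let $\sigma_+^2=w\mu_+$, and define

$$
B=\frac{(1-\mu_+)^2}{\sigma_+^2},\qquad u=\frac{2v}{\sigma_+^2}.
$$

Here $B$ is the activation barrier of the uncorrelated neuron, and $u$ is the ratio of slow to fast variance in the free voltage.

**Theorem 3.** *Fix a subthreshold pair, the law of $Y$, $u>0$ and $\theta\in(0,1)$. Let $w\to0$ with $v=u\sigma_+^2/2$ and $(\ln T)/B\to\theta$. Then*

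$$
\frac1B\ln\frac{S(v)}{S(0)}\longrightarrow
\gamma(u)=\min\Big\{\frac u{1+u},\ \ 1-\theta-\frac{2u}{(1+u)(1+2u)}\Big\}. \tag{9}
$$

The first entry reflects the discreteness of spikes, and the second reflects rare episodes of elevated rate. The same exponent results if one formally inserts the weak-noise rate into the saddle-point formulas of Ref. [4]. That calculation and the following consequences do not appear there.

**A first maximum.** The first entry is the smaller one for $u<u_1$, where $(1+u_1)(1+2u_1)=1/\theta$. The second entry decreases until $u=1/\sqrt2$ and then increases toward $1-\theta$. For $\theta>3\sqrt2-4\simeq0.243$ we have $u_1<1/\sqrt2$. The exponent then rises, falls, and rises again.

**Re-entrant enhancement.** The minimum of the second entry is $4\sqrt2-5-\theta$. Hence, for

$$
4\sqrt2-5<\theta<1\qquad(4\sqrt2-5\simeq0.657),
$$

two ranges of amplitude give an exponentially large gain, and the range between them gives an exponentially large loss. For example, at $\theta=2/3$ the exponent is negative exactly for $1/2<u<1$.

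**Size of the two gains.** The limit $\gamma(\infty)=1-\theta$ is the largest exponent that Theorem 1 allows. At the first maximum,

$$
\frac{\gamma(u_1)}{1-\theta}=\frac{1+2u_1}{3+2u_1}\longrightarrow\frac13\qquad(\theta\to1).
$$

For $\theta$ near $1$, and to exponential order, the first maximum yields only about the cube root of the attainable gain.

## V. Discussion

For a subthreshold readout, the benefit of slow correlations has a ceiling set by their temporal structure. The relative gain can be exponentially large, but only when the uncorrelated readout is almost silent. The absolute performance that correlations can supply is of order one unit of squared SNR per correlation time. Theorem 3 adds that a decline of the SNR at intermediate amplitudes does not exclude a much larger enhancement at stronger ones.

The results have several limits. The proof of Theorem 1 uses compactness, so it gives no numerical value for $T_0$, which may depend on $\mu_\pm$ and on $k$. The ceiling is sharp over subthreshold pairs, but we have not found the best constant for each fixed pair. Finally, the theorems concern the count SNR in the diffusion model, which Ref. [4] shows can differ quantitatively from the model with discrete input spikes. Discrete, non-Gaussian and oscillatory inputs are not covered.

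## Appendix A: Symbols and standard facts

Limits are taken along sequences of parameters $(T,w,v)$, with the index omitted. When one stimulus is considered, we drop the subscript $\pm$. We always have $\sigma\le1$.

| Symbol | Meaning |
|---|---|
| $n$ | the final count $n(T)$ |
| $R$ | $D/m^2$ |
| $\rho$ | $Tr(\mu)$ |
| $m^0,\ D^0$ | count mean and variance at $v=0$ |
| $\mathbb E_Y,\ \mathrm{Var}_Y$ | mean and variance given the path $Y$ |
| $Y_*$ | $\max_s\lvert Y(s)\rvert$ |
| $Z$ | a standard normal variable |

Since $|m_+-m_-|\le\max(m_+,m_-)$ and $n^2\ge n$,

$$
S\le2\max\{1/R_+,\,1/R_-\},\qquad 1+R\ge1/m . \tag{A1}
$$

We use two Gaussian facts. Sheppard's arcsine formula [13] states that standard jointly normal variables with correlation $c$ satisfy

$$
\mathbb P(Z>0,Z'>0)=\frac14+\frac{\arcsin c}{2\pi}. \tag{A2}
$$

The Borell-TIS inequality [14] implies that a continuous centered Gaussian process on $[0,1]$ with unit variance satisfies

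$$
\mathbb E\,e^{(1-\eta)Y_*^2/2}<\infty\qquad\text{for every }\eta>0. \tag{A3}
$$

By Eq. (5), $r$ is positive, continuous, and strictly increasing in both $\nu$ and $\sigma$. Moreover,

$$
\chi_\nu(x)\le\frac1{\nu-x}\quad(x<\nu),\qquad
\chi_\nu(x)\le\frac{2\sqrt\pi}\sigma e^{(x-\nu)_+^2/\sigma^2},\qquad
\nu-1\le r(\nu)\le e^2(1+\nu)\quad(\nu\ge0). \tag{A4}
$$

The first bound follows by dropping the quadratic term in the exponent, and it gives $r\ge\nu-1$. The second follows by completing the square. The last follows by restricting the integral to $z\le1/(1+\nu)$.

As $\sigma\to0$, Laplace's method gives the Kramers form

$$
r(\nu)\sim\frac{1-\nu}{\sigma\sqrt\pi}\,e^{-(1-\nu)^2/\sigma^2}, \tag{A5}
$$

uniformly on compact subsets of $(0,1)$. Monotone convergence gives

$$
r(\nu)\to f(\nu):=\begin{cases}1/\ln\dfrac{\nu}{\nu-1},&\nu>1,\\[4pt]0,&\nu\le1.\end{cases} \tag{A6}
$$

## Appendix B: The readout under a prescribed drive

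In this appendix the path $Y$ is fixed, and the neuron starts from $V=0$ at an arbitrary time.

### 1. Moment bounds

Let $A^2=\sup_t\nu(t)^2+\sigma^2$. Resets decrease $V^2$, and $2V(\nu-V)\le\nu^2-V^2$. Itô's formula for $e^tV^2$, with localization, gives the first of the bounds

$$
\mathbb E_YV(t)^2\le A^2,\qquad \mathbb E_Y\,n(t)^2\le9A^2(1+t)^2 . \tag{B1}
$$

The second follows from $n(t)=\int_0^t(\nu-V)\,ds+\sigma W(t)-V(t)$.

The voltage never exceeds the solution without resets, which is Gaussian with variance at most $\sigma^2/2$. If the drive is at most $\bar\nu>0$ up to time $t$, it follows that

$$
\mathbb P_Y(V(t)>x)\le e^{-(x-\bar\nu)^2/\sigma^2}\qquad(x\ge\bar\nu). \tag{B2}
$$

### 2. A phase variable

We use a phase defined by mean first-passage times, a standard device for noisy oscillators [15]. For a constant $\lambda$, let

$$
\varphi_\lambda(x)=r(\lambda)\int_0^x\chi_\lambda(x')\,dx' .
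$$

This function is increasing and convex, with $\varphi_\lambda(0)=0$ and $\varphi_\lambda(1)=1$. Hence $|\varphi_\lambda(x)|\le|x|$ for $x\le1$, and $\varphi_\lambda'$ is bounded there.

Equation (5) gives $\frac{\sigma^2}2\chi_\lambda'+(\lambda-x)\chi_\lambda=1$. The sum $n+\varphi_\lambda(V)$ does not jump at spikes, so Itô's formula yields

$$
d\big[n+\varphi_\lambda(V)\big]=\big[r(\lambda)+(\nu(t)-\lambda)\varphi_\lambda'(V)\big]dt+\sigma\varphi_\lambda'(V)\,dW . \tag{B3}
$$

The drift is at least $r(\lambda)$ while $\nu(t)\ge\lambda$, and at most $r(\lambda)$ while $\nu(t)\le\lambda$.

**Lemma 1.** *If $\sigma\to0$, $v\to0$ and $\lambda\to\mu$, then $\mathbb E_Y|\varphi_\lambda(V(t))|\to0$, uniformly in $t$ and in the starting time.*

*Proof.* Put $x_0=(1+\mu)/2$. By convexity and Eq. (B1),

$$
\mathbb E_Y|\varphi_\lambda(V)|\le A\,r(\lambda)\chi_\lambda(x_0)+\mathbb P_Y(V>x_0).
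$$

The first term vanishes by Eqs. (A4) and (A5), and the second by Eq. (B2). ∎

### 3. Second moments from first moments

Let $a(s,t)$ be the expected count in $(s,t]$, given $Y$ and $V(s)=0$. The strong Markov property at spike times gives

$$
\mathbb E_Y[n(n-1)]=2\int_0^Ta(t,T)\,d_ta(0,t). \tag{B4}
$$

This formula is stable under uniform approximation. Suppose $|a-b|\le\eta$, where $b(s,t)$ is continuous, vanishes for $s=t$, is nonincreasing in $s$, and is nondecreasing in $t$. Replace the integrand by $b$, and then replace the integrator using integration by parts. The two errors are at most $\eta\,a(0,T)$ and $\eta\,b(0,T)$, so

$$
\Big|\mathbb E_Y[n(n-1)]-2\int_0^Tb(t,T)\,d_tb(0,t)\Big|\le2\eta\,\big(2b(0,T)+\eta\big). \tag{B5}
$$

If $b(s,t)$ is the integral of a nonnegative function over $(s,t]$, the subtracted term equals $b(0,T)^2$. The same statements hold on any subinterval, for a neuron started from zero at its left end.

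### 4. Dependence on the initial voltage

Consider two copies with the same input whose voltages differ by $\Delta\in(0,1]$. Between spikes the difference decays without changing sign, so the upper copy fires first. After its reset, the other copy lies above it by an amount in $(0,1)$. The spikes therefore alternate, and the counts differ by at most one.

Chaining this comparison shows that copies started at $x$ and at $0$ satisfy

$$
|n_x(t)-n_0(t)|\le1+|x|\qquad\text{for all }t. \tag{B6}
$$

## Appendix C: A rigorous quenched-noise limit

For a nondecreasing function $\psi\ge0$, write $\Psi=\int_0^1\psi(Y(s))\,ds$.

**Lemma 2.** *Let $T\to\infty$, and let the positive numbers $M$ be bounded away from zero. Suppose that $Tr(\mu+\sqrt v\,y)/M\to\psi(y)\in[0,\infty]$ for every $y$. Assume either (a) $\sigma\to0$ and $v\to0$, or (b) $M/(1+\sqrt v)\to\infty$.*

*Then $\liminf\mathbb E_Yn/M\ge\Psi$ almost surely. If $\psi$ is finite everywhere, then almost surely*

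$$
\mathbb E_Yn/M\to\Psi,\qquad \mathbb E_Y[n(n-1)]/M^2\to\Psi^2 .
$$

*Proof.* The monotone function $\psi$ has countably many discontinuities. By Fubini's theorem, almost every path spends zero time at them. Fix such a path.

Split $[0,1]$ into $J$ equal blocks. Let $\underline Y$ and $\overline Y$ be the step functions equal to the minimum and maximum of $Y$ on each block. Apply Eq. (B3) block by block, first with $\lambda=\mu+\sqrt v\,\underline Y$ and then with $\lambda=\mu+\sqrt v\,\overline Y$. For $0\le s\le t\le1$ this gives

$$
T\!\int_s^t r(\mu+\sqrt v\,\underline Y)-2J\delta\ \le\ a(sT,tT)\ \le\ T\!\int_s^t r(\mu+\sqrt v\,\overline Y)+2J\delta ,
$$

where $\delta$ bounds all the boundary terms $\mathbb E_Y|\varphi_\lambda(V)|$. We have $\delta=o(M)$, by Lemma 1 in case (a), and by $\delta\le A=O(1+\sqrt v)$ in case (b).

Divide by $M$, take the limit along the sequence, and then let $J\to\infty$. Both $\psi(\underline Y)$ and $\psi(\overline Y)$ tend to $\psi(Y)$ almost everywhere, so Fatou's lemma gives the first claim.

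If $\psi$ is finite, it is bounded on the range of the path. Then $a(sT,tT)/M\to\int_s^t\psi(Y)$ uniformly in $s$ and $t$, and Eq. (B5) completes the proof. ∎

The next lemma applies to every sequence with bounded relative variance, however $w$ and $v$ behave.

**Lemma 3.** *Suppose that $T\to\infty$ and $R$ is bounded. Along a subsequence, $1/m$ has a finite limit and $Tr(\mu+\sqrt v\,y)/m\to\psi(y)$ for every $y$. The function $\psi$ is finite and nondecreasing, $\mathbb E\psi(Z)=1$, and*

$$
\liminf R\ \ge\ \mathrm{Var}\,\Psi+\lim\frac1m . \tag{C1}
$$

*Proof.* By Eq. (A1), $1/m$ is bounded. Helly's selection theorem gives a subsequence along which $1/m$ converges and the functions converge pointwise to a nondecreasing $\psi$ with values in $[0,\infty]$. We may also assume that either $\sigma+\sqrt v\to0$, or $\sigma+\sqrt v\ge2\delta$ for a fixed $\delta>0$.

The first alternative is case (a) of Lemma 2 with $M=m$. We show that the second implies case (b). Put $y=2/\delta$. If $\sqrt v\ge\delta$, then $r(\mu+\sqrt v\,y)\ge\sqrt v/\delta$ by Eq. (A4). Otherwise $\sigma\ge\delta$, and $r(\mu)$ is bounded below. In both cases $r(\mu+\sqrt v\,y)\ge C_1(1+\sqrt v)$ for a fixed $C_1>0$.

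By continuity of the paths, there are $s_0>0$ and $C_2$ such that the event $\{Y\ge y\text{ on }[0,s_0],\ Y_*\le C_2\}$ has positive probability. On this event, Eq. (B3) gives

$$
\mathbb E_Yn\ge s_0TC_1(1+\sqrt v)-A,
$$

with $A=O(1+\sqrt v)$ uniformly. Hence $m/(1+\sqrt v)\to\infty$, as required.

Lemma 2 and Fatou's lemma now give $\mathbb E\psi(Z)=\mathbb E\Psi\le1$. Being monotone, $\psi$ is therefore finite everywhere. The variables $\mathbb E_Yn/m$ have mean one, are bounded in $L^2$, and converge to $\Psi$. Thus $\mathbb E\Psi=1$.

Finally, $\mathbb E_Yn^2/m^2\to\Psi^2+\Psi\lim(1/m)$. Another application of Fatou's lemma gives Eq. (C1). ∎

**Lemma 4.** *Let $\psi\ge0$ be nondecreasing, with $\mathbb E\psi(Z)=1$.*

*(i) $\mathrm{Var}\,\Psi\ge\bar c\,(\mathbb E[Z\psi(Z)])^2$. The right side is positive unless $\psi$ is constant.*

*(ii) If $\psi$ vanishes on $(-\infty,0)$, then $\mathrm{Var}\,\Psi\ge\kappa$.*

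*Proof.* (i) We may assume $\mathrm{Var}\,\Psi<\infty$. The variable $\int_0^1Y$ has variance $\bar c$, and its covariance with $\Psi$ is $\bar c\,\mathbb E[Z\psi(Z)]$. Apply the Cauchy-Schwarz inequality. Positivity follows from $\mathbb E[Z\psi(Z)]=\mathbb E[Z(\psi(Z)-\psi(0))]$.

(ii) Let $\psi_0(y)=2\cdot\mathbf 1\{y>0\}$. Two nondecreasing functions of one random variable have nonnegative covariance. Applied to $Z$ conditioned on $Z>0$, this gives

$$
\mathbb E[\psi(Z)G(Z)]\ge\mathbb E[\psi_0(Z)G(Z)]
$$

for every nondecreasing $G\ge0$. If $Z$ and $Z'$ have correlation $c\ge0$, the conditional mean of a nondecreasing function of one is nondecreasing in the other. We can therefore use the inequality twice:

$$
\mathbb E[\psi(Z)\psi(Z')]\ge\mathbb E[\psi_0(Z)\psi(Z')]\ge\mathbb E[\psi_0(Z)\psi_0(Z')]=1+\frac2\pi\arcsin c .
$$

The last equality is Eq. (A2). Integrating over both times proves the claim. ∎

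## Appendix D: The count variance at vanishing amplitude

When $R\to0$, Eq. (C1) is too coarse. We also need to show that a very weak slow fluctuation cannot reduce the variance.

**Lemma 5.** *Let $T\to\infty$, $\rho\to\infty$ and $v\to0$. Assume either (i) $\sigma\to\sigma_0>0$, or (ii) $\sigma\to0$ and $\sqrt v/\sigma^2\to0$. Then $\liminf D/D^0\ge1$. Moreover, $D^0=O(T)$ in case (i), and $D^0\sim\rho$ in case (ii).*

*Proof.* Fix a path $Y$ and a large number $K$. Eventually $A\le2$. Split $[0,T]$ into $J=\lfloor\rho/K\rfloor$ equal blocks, with endpoints $t_j$ and length $\ell$, so that $r(\mu)\ell\to K$. Let $\tilde n_j$ be the count in block $j$ of a copy that has the same input and starts from zero at $t_{j-1}$.

**Reduction to blocks.** Let $h(t,x)$ be the expected count in $(t,T]$, given $Y$ and $V(t)=x$. The sequence $n(t_j)+h(t_j,V(t_j))$ is a martingale that runs from $\mathbb E_Yn$ to $n$. By Eq. (B6), its $j$th increment differs from $\tilde n_j$ by a constant plus an error of size at most

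$$
3+2|V(t_{j-1})|+|V(t_j)| .
$$

This error has $L^2$ norm at most $9$. Martingale increments are orthogonal, so

$$
\mathrm{Var}_Y\,n=\sum_{j=1}^J\Big(\sqrt{\mathrm{Var}_Y\,\tilde n_j}+e_j\Big)^2,\qquad|e_j|\le9 . \tag{D1}
$$

**Comparison within a block.** Let $a^0$ and $d^2$ be the function $a$ and the variance of $\tilde n_j$ at $v=0$. We claim that $a-a^0\to0$, uniformly over pairs of times in a common block.

In case (i), $\ell$ is bounded. The Cameron-Martin density $L$ that adds the slow current on a block satisfies

$$
\mathbb E_Y(L-1)^2\le e^{vY_*^2\ell/\sigma^2}-1\to0 .
$$

The claim follows from Eq. (B1) and the Cauchy-Schwarz inequality.

In case (ii), Eq. (A5) gives $r(\mu\pm\sqrt v\,Y_*)/r(\mu)\to1$. By Eq. (B3) and Lemma 1, both $a(s,t)$ and $a^0(s,t)$ equal $r(\mu)(t-s)+o(1)$, which proves the claim.

Within a block, $a^0\le K+O(1)$ by Eq. (B3). Equation (B5) therefore gives $\max_j|\mathrm{Var}_Y\,\tilde n_j-d^2|\to0$.

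**Size of the block variance.** In case (ii), Eq. (B5) also gives $d^2\to K$.

In case (i), use Eq. (B3) with $v=0$ and $\lambda=\mu$. The derivative $\varphi_\mu'$ is uniformly bounded above on $(-\infty,1]$ and uniformly positive on $[-4,1]$. Also $\mathbb P(V\ge-4)\ge3/4$. The stochastic integral over a time $t$ thus has variance between $C_1t$ and $C_2t$, for fixed positive constants. This gives $d\ge\sqrt{C_1\ell}-2$ and $D^0=O(T)$.

In both cases $\liminf d$ tends to infinity with $K$. Compare Eq. (D1) with its version at $v=0$, and let $K\to\infty$. We obtain $\mathrm{Var}_Y\,n/D^0\to1$ for every path, and $D^0\sim\rho$ in case (ii). Since $D\ge\mathbb E\,\mathrm{Var}_Y\,n$, Fatou's lemma completes the proof. ∎

## Appendix E: Proofs of the ceiling and of its sharpness

### 1. Proof of Theorem 2(i)

Take $v=0$ and $w\to0$. Equation (B3) and Lemma 1 give $a(s,t)=r(\mu)(t-s)+o(1)$ uniformly, so $m^0=\rho+o(1)$. We also have $D^0=\rho+o(1+\rho)$. This follows from Eq. (B5) along subsequences with bounded $\rho$, and from Lemma 5 along those with $\rho\to\infty$.

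By Eq. (A5), $\rho_-/\rho_+\to0$. Thus $S(0)\sim2\rho_+$ whenever $\rho_+$ is bounded away from zero. If $\rho_+\to0$, then $m_\pm^0\to0$, and Eq. (A1) gives $S(0)\to0$. ∎

### 2. Proof of Theorem 1

Suppose that Eq. (6) fails along a sequence with $T\to\infty$. We pass to subsequences freely. By Eq. (A1), one fixed stimulus satisfies

$$
\frac1R>(1+\varepsilon)\max\Big\{\frac{S(0)}2,\ \frac1\kappa\Big\}. \tag{E1}
$$

Its $R$ is bounded, so Lemma 3 supplies a function $\psi$. We may assume $w\to w_0\in[0,1]$.

**The case $w_0>0$.** The rates $r_{\rm w}^\pm$ have distinct positive limits. We have $m^0_\pm=\rho_\pm+O(1)$ by Eq. (B3), and $D_\pm^0=O(T)$ by Lemma 5. Hence $S(0)\to\infty$, and Eq. (E1) forces $R\to0$.

By Eq. (C1) and Lemma 4(i), $\psi\equiv1$. In particular $r(\mu+\sqrt v)/r(\mu)\to1$, which implies $v\to0$.

For both stimuli, Eq. (B3) now gives $m_\pm=\rho_\pm+O(1+T\sqrt v)$, so $m_+-m_-\sim m_+^0-m_-^0$. Lemma 5 gives $\liminf D_\pm/D_\pm^0\ge1$. Thus $\limsup S(v)/S(0)\le1$, contradicting the failure of Eq. (6).

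**The case $w_0=0$.** Since $\rho\le\rho_+$, Theorem 2(i) and Eq. (E1) imply that eventually

$$
\frac1R\ge\Big(1+\frac\varepsilon2\Big)\max\Big\{\rho,\ \frac1\kappa\Big\}. \tag{E2}
$$

Set $\beta=2(1-\mu)\sqrt v/\sigma^2$, and assume $\beta\to\beta_0\in[0,\infty]$. By Eq. (A5), uniformly for bounded $x$,

$$
r\Big(\mu+\frac{x\sigma^2}{2(1-\mu)}\Big)\Big/r(\mu)\to e^{x}. \tag{E3}
$$

Suppose first that $\beta_0=\infty$. Monotonicity of $r$ and Eq. (E3) give $\psi(1)\ge e^x\psi(0)$ for every $x$. Since $\psi(1)$ is finite, $\psi$ vanishes on $(-\infty,0]$. Equation (C1) and Lemma 4(ii) give $\liminf R\ge\kappa$, contradicting Eq. (E2).

Suppose next that $\beta_0<\infty$. Equation (E3) and $\mathbb E\psi(Z)=1$ give

$$
\psi(y)=e^{\beta_0y-\beta_0^2/2},\qquad \frac\rho m\to e^{-\beta_0^2/2},\qquad \mathbb E[Z\psi(Z)]=\beta_0 .
$$

Since $m$ is bounded below, we may assume $\rho\to\rho_0\in(0,\infty]$. Equation (C1), Lemma 4(i) and $\bar c\ge\kappa$ yield

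$$
\liminf R\ge\kappa\beta_0^2+\frac{e^{-\beta_0^2/2}}{\rho_0}. \tag{E4}
$$

If $\rho_0<\infty$, the right side is at least $\min\{\kappa,1/\rho_0\}$, because $\beta_0^2+e^{-\beta_0^2/2}\ge1$. This contradicts Eq. (E2).

If $\rho_0=\infty$, Eq. (E2) forces $R\to0$, so Eq. (E4) forces $\beta_0=0$. Then $m\sim\rho$, and Lemma 5(ii) gives $\liminf\rho R\ge1$. This again contradicts Eq. (E2). ∎

### 3. Proof of Theorem 2(ii)

Fix $v>0$ and a subthreshold pair, and define

$$
F_\pm=\int_0^1f\big(\mu_\pm+\sqrt v\,Y(s)\big)\,ds .
$$

By Eq. (A6), case (b) of Lemma 2 applies with $M=T$. The first two conditional moments of $n/T$ therefore tend to $F_\pm$ and $F_\pm^2$. Equations (B1) and (A3) justify dominated convergence, so

$$
S(v)\to\Sigma(\mu_+,v):=\frac{2(\mathbb EF_+-\mathbb EF_-)^2}{\mathrm{Var}\,F_++\mathrm{Var}\,F_-}.
$$

The denominator is positive by Lemma 4(i), including at $\mu_+=1$. Since $f$ is continuous and grows at most linearly, $\Sigma$ extends continuously to $\mu_+=1$.

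Now set $\mu_+=1$ and $\Lambda=\ln(1+1/\sqrt v)$, and let $v\to0$. For $y>0$,

$$
\Lambda f(1+\sqrt v\,y)=\frac{\ln(1+1/\sqrt v)}{\ln\big(1+1/(\sqrt v\,y)\big)}\to1 .
$$

By concavity of the logarithm, this ratio is at most $\max(1,y)$. For $y\le0$, $f(1+\sqrt v\,y)$ vanishes. The function $\Lambda f(\mu_-+\sqrt v\,y)$ obeys the same bound and tends to zero for every $y$. Hence, in $L^2$,

$$
\Lambda F_+\to\int_0^1\mathbf 1\{Y(s)>0\}\,ds,\qquad\Lambda F_-\to0 .
$$

By Eq. (A2), the first limit has mean $1/2$ and variance $\kappa/4$. Thus $\Sigma(1,v)\to2/\kappa$. Choose $v$ small enough that $\Sigma(1,v)>2/\kappa-\varepsilon$, and then choose $\mu_+<1$ close enough to $1$. ∎

## Appendix F: Proof of the exponential law for the gain

We prove Theorem 3. The quantities $1/\sigma_\pm^2$ and $1/v$ are fixed multiples of $B$. For either stimulus and $p=1,2$, define

$$
I_p=\min_\nu\Big\{\frac{p(1-\nu)_+^2}{\sigma^2}+\frac{(\nu-\mu)^2}{2v}\Big\}=\frac{p(1-\mu)^2}{\sigma^2+2pv}.
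$$

For the stronger stimulus, $I_p^+=pB/(1+pu)$, and the minimizer $\nu_p\in(\mu_+,1)$ does not depend on $w$. For the weaker stimulus, $I_p^-$ exceeds $I_p^+$ by a fixed positive multiple of $B$.

**Upper bounds.** Apply Eq. (B3) with $\lambda=\mu+\sqrt v\,Y_*$. By convexity and Eq. (A4), $-\varphi_\lambda(x)\le r(\lambda)|x|/\mu$. Hence, for a constant $C$,

$$
a(s,t)\le r(\lambda)(T+A/\mu)\le Q:=CT(1+Y_*)\,r(\lambda).
$$

Equation (B4) then gives $\mathbb E_Yn\le Q$ and $\mathbb E_Yn^2\le Q+2Q^2$.

Use Eq. (A5) on $[\mu,1-\delta]$ and Eq. (A4) above $1-\delta$, with $\delta$ arbitrarily small. This gives, uniformly for $\nu\ge\mu$,

$$
r(\nu)\le(1+\nu)\,e^{-(1-\nu)_+^2/\sigma^2+o(B)}.
$$

For $0<\eta<1/2$, the definition of $I_p$ implies

$$
\frac{p(1-\lambda)_+^2}{\sigma^2}\ge(1-2\eta)\Big(I_p-\frac{Y_*^2}2\Big).
$$

Take expectations using Eq. (A3), and then let $\eta\to0$. We obtain, for both stimuli,

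$$
\mathbb EQ^p\le T^pe^{-I_p+o(B)}. \tag{F1}
$$

**Lower bounds.** Consider the stronger stimulus. Fix a small $\eta>0$, and choose $s_0>0$ such that $c(0,s)\ge1-\eta/3$ on $[0,s_0]$. Write $Y(s)=c(0,s)Y(0)+\tilde Y(s)$, where $\tilde Y$ is independent of $Y(0)$. The event

$$
\big|\sqrt v\,Y(0)-(\nu_p-\mu)\big|\le\eta/3,\qquad\sqrt v\,\max_s|\tilde Y(s)|\le\eta/3
$$

has probability at least $e^{-(\nu_p-\mu)^2/(2v)-o(B)}$. On this event, $|\nu(t)-\nu_p|\le\eta$ for $t\le s_0T$. With $\lambda=\nu_p-\eta$, Eq. (B3) gives

$$
\mathbb E_Yn\ge s_0Tr(\lambda)-\mathbb E_Y\varphi_\lambda(V(s_0T)). \tag{F2}
$$

To bound the last term, put $G=(V(s_0T)-\nu_p-\eta)_+^2/\sigma^2$. Then $G\le\sigma^{-2}$, and $\mathbb P_Y(G>z)\le e^{-z}$ by Eq. (B2). Hence $\mathbb E_Ye^G\le1+\sigma^{-2}$.

For $x\le1$ we have $\varphi_\lambda(x)\le r(\lambda)\chi_\lambda(x)$ and $(x-\lambda)_+^2\le(x-\nu_p-\eta)_+^2+4\eta$. Equation (A4) therefore gives

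$$
\mathbb E_Y\varphi_\lambda(V(s_0T))\le r(\lambda)\,e^{4\eta/\sigma^2+o(B)} .
$$

If $4\eta<\theta(1-\mu)^2$, this is negligible in Eq. (F2). Raise Eq. (F2) to the power $p$, multiply by the probability of the event, and use Eq. (A5). Letting $\eta\to0$ yields

$$
\mathbb E\big[(\mathbb E_Yn)^p\big]\ge T^pe^{-I_p^+-o(B)}. \tag{F3}
$$

**The SNR.** We have $\mathbb En^2\ge\max\{m,\mathbb E[(\mathbb E_Yn)^2]\}$. Equations (F1) and (F3) thus give, for the stronger stimulus,

$$
m_+=Te^{-I_1^++o(B)},\qquad \mathbb En^2=e^{o(B)}\max\big\{Te^{-I_1^+},\ T^2e^{-I_2^+}\big\}.
$$

Since

$$
2I_1^+-I_2^+=\frac{2uB}{(1+u)(1+2u)},
$$

the square of the mean is negligible, and $D_+\sim\mathbb En^2$. Equation (F1) also gives $m_-=o(m_+)$ and $D_-=o(D_+)$. Consequently,

$$
S(v)=e^{o(B)}\min\big\{Te^{-I_1^+},\ e^{I_2^+-2I_1^+}\big\}. \tag{F4}
$$

At $v=0$, the same upper bounds hold with $Q=CTr(\mu)$, and Eq. (F2) holds with $\lambda=\mu$, $s_0=1$ and $\eta=0$. Hence $m_+^0=Te^{-B+o(B)}$, which tends to zero exponentially. Also

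$$
m_+^0-(m_+^0)^2\le D_+^0\le m_+^0+2Q^2,
$$

so $D_+^0\sim m_+^0$. The weaker stimulus is again negligible, and $S(0)=e^{(\theta-1)B+o(B)}$. Dividing Eq. (F4) by this expression gives Eq. (9). ∎
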